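\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A universal decoder and the algorithmic capacity of individual quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coding theorems for quantum channels usually give the receiver a description of the channel, or confine the channel to a family fixed in advance. Here we ask how many qubits pass through one arbitrary channel, which need be neither memoryless nor computable, when the receiver has only a short program. For random stabilizer codes with shared randomness, the answer is the algorithmic coherent information, regarded as an observable on the Choi state. We construct one decoder, independent of the channel, whose fidelity for $k$ qubits is at least the probability that this observable exceeds $k$. Conversely, the fidelity of any decoder with an $\ell$-bit program is at most $4^{-k}$ plus the probability that it exceeds $k-\ell$. On $n$ qubits, both bounds hold up to any fixed additive error and a shift of $O(\log n)$ in the threshold. The universal decoder has no time bound and may run forever, but on every channel it is unlikely to halt with a wrong output. The same theorem holds for entanglement distillation by hashing from an arbitrary state.

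We then show that this decoder can replace an $\ell$-bit decoder of any code on any channel, after passing to a random subcode with $\ell+O(\log n)$ fewer qubits. This gives a formula for the capacity of an arbitrary sequence of channels of polynomial size, under computable codes with shared randomness.
\end{abstract}

\textit{Keywords:} Algorithmic complexity, coherent information, universal decoding, quantum capacity, entanglement distillation

\section{Introduction}

The quantum capacity of a memoryless channel is its regularized coherent information \cite{Devetak,HHWY}. Coherent information also governs entanglement distillation by hashing and state merging \cite{BDSW,HOW}. One-shot versions of these theorems apply to arbitrary channels and states \cite{BD,DBWR}, but their decoders are built from a complete description of the noise. Such a description need not be available to any computer.

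Khabbazi Oskouei and Mancini \cite{OM} asked whether the quantum capacity still measures the ability to transmit information once computability is taken into account. They replaced von Neumann entropy with G\'acs complexity \cite{Gacs}, which is defined through a universal semi-density matrix $\mu$. The resulting \emph{algorithmic coherent information} is linear in the state, being the mean of the observable
\[
\hat I=\log\mu_{AB}-\log\mu_B .
\]
They identified its optimal rate with the usual capacity for semi-computable memoryless channels, and proposed entanglement distillation as a next subject. Their result compares two entropic formulas. It does not say whether $\hat I$ governs a communication task for an individual channel, where algorithmic complexity and entropy can be very different.

We prove that it does. Consider any channel on a finite number of qubits, and encode $k$ qubits with a random stabilizer code known to both parties. Let $\Pr$ refer to a measurement of $\hat I$ on the Choi state, and let $n$ be the number of qubits involved. Our main result, Theorem~\ref{th:main}, gives a single decoder $\mathcal U$ such that, for every channel and every decoder $\mathcal D$ with a program of $\ell$ bits, the entanglement fidelities obey
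\begin{align*}
F(\mathcal U)&\ge \Pr[\hat I\ge k+\Delta]-\delta,\\
F(\mathcal D)&\le \Pr[\hat I\ge k-\ell-\Delta]+\delta+4^{-k},
\qquad \Delta=O(\delta^{-1}\log n).
\end{align*}
The competing program may be tailored to the channel and may run for any length of time. Each of its bits is worth at most one qubit. The decoder $\mathcal U$ need not halt, but the probability that it halts with a wrong output is at most $\delta$.

Universal quantum codes are known for unknown memoryless channels and states \cite{BBN,Rizzo,Takagi}, for classes that are close to memoryless in various senses \cite{YBD,Datta,MaxU}, and for prescribed sets of errors \cite{EAB}. Here there is no assumption on the noise, and the comparison is with all programs on each channel separately. The closest results are classical: Muchnik's theorem \cite{Muchnik}, and the universal codes of Bauwens and Zimand \cite{BZ}, which correct every error pattern of small Kolmogorov complexity. Their decoders enumerate the simple errors and stop at the first one consistent with a hash value.

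For general quantum noise, the enumerated errors are neither orthogonal nor mutually exclusive. The usual square-root normalization of a decoder \cite{BK} needs the whole list, and an algorithm never knows that the list is complete. We use a triangular normalization instead, so that each Kraus operator depends only on the errors found so far. For the converse, the operator describing a decoder's success has too large a partial trace to be compared with a universal one. We show that its square is small enough, once the contribution of random guessing is removed.

Section~\ref{sec:pre} fixes the notation and the coding model. Section~\ref{sec:aci} expresses $\hat I$ through a universal quantum operation. Section~\ref{sec:dec} contains the decoder and the converse. Section~\ref{sec:cap} treats arbitrary codes and the capacity, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

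The registers $A$ and $B$ consist of $a\ge1$ and $b\ge0$ qubits, and $n=a+b+1$. Logarithms are binary, and identity factors are omitted. We write $\{X\ge r\}$ for a spectral projection, $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Hilbert--Schmidt norm. The constants $c,C$ may change from line to line. They never depend on sizes, states or channels.

We shall use the Cauchy--Schwarz inequality
\begin{equation}\label{eq:cs}
\Big(\sum_{i=1}^m Z_i\Big)X\Big(\sum_{i=1}^m Z_i\Big)^\dagger\le m\sum_{i=1}^m Z_iXZ_i^\dagger\qquad(X\ge0).
\end{equation}
Also, if $X\le1$ is Hermitian and $Q$ is a projection, the identity $X=(1-Q)X(1-Q)+(1-Q)XQ+QX$ gives
\begin{equation}\label{eq:proj}
X\le 1-Q+2\|XQ\|.
\end{equation}

\bigskip

A matrix is \emph{elementary} if its entries are algebraic numbers. Inequalities, inverses, square roots and spectral decompositions of elementary Hermitian matrices can be computed exactly. A positive operator is \emph{semi-computable} if an algorithm prints a nondecreasing sequence of positive elementary matrices converging to it. All algorithms receive $(a,b)$ as input. A \emph{program} is a self-delimiting description of an algorithm on a fixed optimal machine \cite{LV}. Thus a fixed algorithm that uses an $\ell$-bit program and an integer $j\ge0$ has a program of length $\ell+2\log(j+2)+O(1)$.

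\begin{defn}
For a program $p$, let $X_p$ be the limit of the matrices on $AB$ that it prints, starting from $0$ and stopped before the first violation of monotonicity or of $\Tr_AX\le1_B$. The \emph{universal conditional matrix} is
\[
\mu_{A|B}:=\sum_p2^{-|p|}X_p .
\]
The same construction with the constraint $\Tr X\le1$, on $AB$ or on $B$, gives G\'acs's universal semi-density matrices $\mu_{AB}$ and $\mu_B$.
\end{defn}

The matrix $\mu_{A|B}$ is semi-computable and $\Tr_A\mu_{A|B}\le1$, so it is the Choi matrix of a trace non-increasing operation from $B$ to $A$. If $X$ is semi-computed by an $\ell$-bit program, then
\begin{equation}\label{eq:univ}
\Tr_AX\le1\ \Longrightarrow\ X\le2^\ell\mu_{A|B},
\end{equation}
and similarly for $\mu_{AB}$ and $\mu_B$. In particular, all three matrices are at least $2^{-n}/C$, and $\Tr_A\mu_{AB}$ agrees with $\mu_B$ up to constant factors. Averaging over the Pauli operators on $A$ shows that $X\le2^a\Tr_AX$ for $X\ge0$, so $\mu_{A|B}\le2^a$.

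The following device will be used repeatedly. To \emph{sample} a semi-computable $Y$ with precision $\eta$, record an initial approximation $Y_0$, which is $0$ unless otherwise stated. Record a new approximation whenever the trace has grown by more than $\eta$ since the last record. This produces
\[
Y_0\le Y_1\le\dots\le Y_N\le Y,\qquad N\le\eta^{-1}\Tr Y,\qquad \Tr(Y-Y_N)\le\eta .
\]
The algorithm does not know $N$. A \emph{dyadic interval} is an interval $I=[s,e]=[j2^l,(j+1)2^l]\subseteq[0,N]$, with integers $j,l\ge0$. We call $l$ its level and put $Y_I=Y_e-Y_s$. Note that $Y_I$ is known as soon as $Y_e$ is recorded.

If $N<2^L$, there are at most $L$ levels. Each $[0,t]$ splits into at most $L$ dyadic intervals, and each $[t,N]$ into at most $2L$. Combining such a splitting with \eqref{eq:cs} is the classical method of Rademacher and Menshov.

\bigskip

We now describe hashing, in the form used in \cite{HOW}. Let $1\le k\le a$, $q=2^k$ and $d=2^a$, and write $A=A_1A_2$, where $A_1$ has $k$ qubits. Alice applies a uniformly random Clifford unitary $U$, measures $A_2$ in the computational basis with outcome $s$, and sends $x=(U,s)$ to Bob. Put
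\[
H_x:=\sqrt{d/q}\,(1\otimes\bra s)U:A\to A_1 .
\]
With $\E$ denoting the uniform average over $x$, we have $\E H_x^\dagger H_x=1$.

\begin{defn}
A \emph{decoder} $\mathcal D$ is an algorithm that, given $k$ and $x$, lists finitely or infinitely many elementary operators $V_{x,j}:B\to A_1'\cong A_1$ with $\sum_jV_{x,j}^\dagger V_{x,j}\le1$. Its output on a state $\rho$ of $AB$ is
\[
\omega=\E\sum_j(H_x\otimes V_{x,j})\rho(H_x\otimes V_{x,j})^\dagger .
\]
With $\phi=q^{-1/2}\sum_i\ket{ii}$, its \emph{fidelity} and its \emph{probability of a wrong output} are
\[
F(\rho,\mathcal D):=\bra\phi\omega\ket\phi,\qquad
\mathrm{err}(\rho,\mathcal D):=\Tr\omega-F(\rho,\mathcal D).
\]
\end{defn}

Any classically controlled quantum computation with algebraic gates and intermediate measurements is a decoder: one lists its halting branches. Conversely, a list can be executed while it is being produced. Put $R_j=(1-\sum_{i\le j}V_{x,i}^\dagger V_{x,i})^{1/2}$. Step $j$ is the measurement with operators $V_{x,j}R_{j-1}^{-1}$ (halt) and $R_jR_{j-1}^{-1}$ (continue), with inverses taken on supports. Thus $\Tr\omega$ is the halting probability, and running forever counts as a failure in $F$.

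This model includes channel coding. Let $\rho$ be the Choi state of a channel $\Phi$ from $a$ qubits to $B$, with reference $A$. The isometry $\sqrt{q/d}\,H_x^T$ encodes a random stabilizer code. Transposing $H_x$ across the maximally entangled state shows that $F(\rho,\mathcal D)$ is the entanglement fidelity of this code over $\Phi$, with $x$ as shared randomness.

We need the standard second-moment estimate of decoupling \cite{HOW,DBWR}.

\begin{lem}\label{lem:hash}
For an operator $Z$ on $A$, let $\Theta_x(Z)=H_xZH_x^\dagger-q^{-1}\Tr Z$. Then $\E\|\Theta_x(Z)\|_2^2\le\|Z\|_2^2$.
\end{lem}

\begin{proof}
Since $\Theta_x(1)=0$, we may take $Z$ traceless. The Clifford group is a unitary $2$-design \cite{DCEL}, that is, it acts irreducibly on traceless matrices by conjugation. For fixed $s$, the traceless parts of the $q^2$ matrices $\ket{i,s}\bra{j,s}$ have squared norms summing to $q^2-q/d$. Schur's lemma therefore gives
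\[
\E\|H_xZH_x^\dagger\|_2^2=\frac{d^2}{q^2}\,\frac{q^2-q/d}{d^2-1}\,\|Z\|_2^2\le\|Z\|_2^2 .\qedhere
\]
\end{proof}

\section{Algorithmic Coherent Information}\label{sec:aci}

From now on we abbreviate $M=\mu_{A|B}$.

\begin{defn}
Let $\hat I=\log\mu_{AB}-\log\mu_B$. For any state $\rho$ on $AB$ and any real $r$, put
\[
P^G_\rho(r):=\Tr\rho\{\hat I\ge r\},\qquad P_\rho(r):=\Tr\rho\{\log M\ge r\}.
\]
\end{defn}

When $\rho$ is the joint state of a reference and a channel output, $\Tr\rho\hat I$ is the quantity $IG_c$ of \cite{OM}, written with G\'acs's finite-dimensional matrices. Our decoder will work with $M$, so we first show that $\hat I$ and $\log M$ are close.

For strings this is the Kolmogorov--Levin theorem \cite{ZL}. For G\'acs's matrix, a one-sided chain rule with classical conditioning is proved in \cite{Epstein}. The factorization below has the form of the conditional states of \cite{LS}. The use of Choi matrices of decoders to express conditional entropy goes back to \cite{KRS}; see \cite{YAKH} for efficient decoders.

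\begin{lem}\label{lem:mult}
Let $0\le Y\le1$ be an operator on $B$, semi-computed by an $\ell$-bit program. Then $YMY\le C2^\ell n^2M$. If $\Tr Y^2\le1$, then also $YMY\le C2^\ell n^2\mu_{AB}$.
\end{lem}

\begin{proof}
Sample $Y$ with precision $2^{-n}$, and take $L=2n+1$. The operator
\[
Z=2^{-n}+\sum_IY_IMY_I,
\]
where $I$ runs over all dyadic intervals, is semi-computable. Now $Y$ is the sum of $Y-Y_N$ and at most $L$ increments $Y_I$, and $(Y-Y_N)M(Y-Y_N)\le2^{-n}$. Hence \eqref{eq:cs} gives $YMY\le(L+1)Z$.

We have $\Tr_A(Y_IMY_I)\le Y_I^2$. On each level $\sum Y_I^2\le\sum Y_I\le1$, so $\Tr_AZ\le L+1$. On each level we also have $\sum\Tr Y_I^2\le\Tr(\sum Y_I)^2\le\Tr Y^2$. Thus $\Tr Z\le L+1$ when $\Tr Y^2\le1$. Both claims follow by applying universality to $Z/(L+1)$.
\end{proof}

\begin{lem}\label{lem:div}
Let $\sigma$ be a semi-density matrix on $B$, semi-computed by a fixed algorithm. Suppose that $\Tr_A\mu_{AB}\le g\sigma$, where $g\ge1$ is a fixed integer polynomial in $n$. Then
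\[
\sigma^{-1/2}\mu_{AB}\,\sigma^{-1/2}\le Cgn^5M .
\]
\end{lem}

\begin{proof}
We first prove that every chain $0<\epsilon\le\sigma_0\le\dots\le\sigma_m\le1$ satisfies
\begin{equation}\label{eq:square}
\sum_jD_j\sigma_jD_j\le\big(4+\ln(1/\epsilon)\big)^2,\qquad D_j=\sigma_j^{-1/2}-\sigma_{j+1}^{-1/2}.
\end{equation}
For $\lambda>0$ let $D_j(\lambda)=(\sigma_j+\lambda)^{-1}-(\sigma_{j+1}+\lambda)^{-1}$. Since $0\le D_j(\lambda)\le(\sigma_j+\lambda)^{-1}$, we have $D_j(\lambda)\sigma_jD_j(\lambda)\le D_j(\lambda)$. The sum over $j$ telescopes, so the block column $(\sigma_j^{1/2}D_j(\lambda))_j$ has squared norm at most $1/((\epsilon+\lambda)(1+\lambda))$. Moreover $D_j=\pi^{-1}\int_0^\infty D_j(\lambda)\lambda^{-1/2}d\lambda$. Hence the column $(\sigma_j^{1/2}D_j)_j$ has norm at most
\[
\int_0^\infty\frac{d\lambda}{\sqrt{\lambda(\epsilon+\lambda)(1+\lambda)}}\le2+\ln(1/\epsilon)+2,
\]
which proves \eqref{eq:square}.

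Put $X=\mu_{AB}/g$. Then $\sigma\ge\Tr_AX\ge2\epsilon$, where $\epsilon=2^{-cn}$ for a suitable integer $c$. The approximations to $\sigma$ eventually exceed $\sigma/2$. By waiting for them, we can approximate $(X,\sigma)$ by nondecreasing pairs with
\[
X_0=0,\qquad\sigma_t\ge\epsilon,\qquad\Tr_AX_t\le2\sigma_t .
\]
Sample $X\oplus\sigma$ along these pairs with precision $\eta=\epsilon^22^{-n}$, starting at the first pair. Index the records by $0,\dots,N$, so that $N<2^L$ with $L=O(n)$.

Let $Y_t=\sigma_t^{-1/2}$, and let $D_I=Y_s-Y_e$ for $I=[s,e]$. The operators
\[
Z_1=\sum_{t=1}^NY_t(X_t-X_{t-1})Y_t,\qquad Z_2=\sum_{I=[s,e]}D_IX_sD_I
\]
are semi-computable. Applying \eqref{eq:square} on each level gives $\Tr_AZ_2\le Cn^3$.

The difference $Y_t-Y_N$ is a sum of at most $2L$ operators $D_I$, all with $s\ge t$. Apply \eqref{eq:cs} to $X_t-X_{t-1}$, once solving this relation for $Y_N$ and once for $Y_t$, and sum over $t$. We obtain
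\begin{align*}
Y_NX_NY_N&\le(2L+1)(Z_1+Z_2),\\
Z_1&\le(2L+1)(Y_NX_NY_N+Z_2).
\end{align*}
Since $\Tr_A(Y_NX_NY_N)\le2$, the second inequality gives $\Tr_A(Z_1+Z_2)\le Cn^4$. The first inequality and \eqref{eq:univ} then give $Y_NX_NY_N\le Cn^5M$.

Finally, $\sigma_N\le\sigma\le(1+\eta/\epsilon)\sigma_N$ implies $\|Y_N-\sigma^{-1/2}\|\le\eta\epsilon^{-3/2}$. Together with $X\le X_N+\eta$, this yields
\[
\sigma^{-1/2}X\sigma^{-1/2}\le2Y_NX_NY_N+2\eta^2\epsilon^{-3}+\eta/\epsilon\le Cn^5M .\qedhere
\]
\end{proof}

\begin{thm}\label{th:chain}
We have $\|\hat I-\log M\|\le c\log n$. Consequently, for all $\rho$, $r$ and $\delta>0$, and for $t=2c\,\delta^{-1}\log n$,
\begin{equation}\label{eq:tails}
P^G_\rho(r+t)\le P_\rho(r)+\delta,\qquad P_\rho(r+t)\le P^G_\rho(r)+\delta .
\end{equation}
\end{thm}

\begin{proof}
Write $X\asymp Y$ when each operator is at most $n^c$ times the other. We shall replace $\mu_B$ and $M$ with equivalent commuting operators.

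For $0\le j<b$, build a projection $\Pi_j'$ on $B$, starting from $0$. Whenever the compression of the current approximation of $\mu_B$ by $1-\Pi_j'$ has an eigenvalue above $2^{-j}$, add a corresponding elementary unit eigenvector to the range of $\Pi_j'$. The added vectors are orthonormal and satisfy $\bra v\mu_B\ket v>2^{-j}$, so there are fewer than $2^j$ of them. In the limit, $(1-\Pi_j')\mu_B(1-\Pi_j')\le2^{-j}$.

Let $\Pi_j$ project onto the sum of the ranges of $\Pi_0',\dots,\Pi_j'$. Put $\Pi_{-1}=0$, $\Pi_b=1$ and $Q_j=\Pi_j-\Pi_{j-1}$. The $\Pi_j$ are semi-computable uniformly in $j$ and have rank at most $2^{j+1}$. Hence
\[
\sigma=\frac1{2(b+1)}\sum_{j=0}^b2^{-j}\Pi_j
\]
is a semi-computable semi-density matrix, and $\sigma\le C\mu_B$. In the other direction, \eqref{eq:cs} gives
\[
\mu_B\le(b+1)\sum_jQ_j\mu_BQ_j\le(b+1)\sum_j2^{1-j}Q_j\le4(b+1)^2\sigma .
\]

Let $\bar M=\sum_jQ_jMQ_j$, which commutes with $\sigma$. By \eqref{eq:cs},
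\[
M\le(b+1)\bar M,\qquad Q_jMQ_j\le2\Pi_jM\Pi_j+2\Pi_{j-1}M\Pi_{j-1}.
\]
Lemma~\ref{lem:mult} with $Y=\Pi_j$ therefore shows that $\bar M\asymp M$. The square root is operator monotone, so $\sigma^{1/2}$ is semi-computable. Lemma~\ref{lem:mult} with $Y=\sigma^{1/2}$ and Lemma~\ref{lem:div} now give
\[
\mu_{AB}\asymp\sigma^{1/2}M\sigma^{1/2}\asymp\sigma\bar M .
\]
The first claim follows because the logarithm is operator monotone and $\log(\sigma\bar M)=\log\sigma+\log\bar M$.

For Hermitian $X,X'$, the Davis--Kahan theorem \cite[Theorem VII.3.1]{Bhatia} states that $\|\{X\ge r+t\}\{X'<r\}\|\le\|X-X'\|/t$. Together with \eqref{eq:proj}, this proves \eqref{eq:tails}.
\end{proof}

\section{Universal Decoding}\label{sec:dec}

\begin{thm}\label{th:main}
There are a constant $c$ and a single algorithm which, for every $\delta\in\{\frac12,\frac14,\frac18,\dots\}$, defines a decoder $\mathcal U$ with the following properties. Put $\Delta=c\log(n/\delta)$. For all $a,b$, all $1\le k\le a$ and every state $\rho$ on $AB$:
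\begin{enumerate}
\item[(i)] $F(\rho,\mathcal U)\ge P_\rho(k+\Delta)-\delta$;
\item[(ii)] $\mathrm{err}(\rho,\mathcal U)\le\delta$;
\item[(iii)] every decoder $\mathcal D$ with an $\ell$-bit program satisfies
\[
F(\rho,\mathcal D)\le P_\rho(k-\ell-\Delta)+\delta+4^{-k}.
\]
\end{enumerate}
The same statements hold with $P^G_\rho$ in place of $P_\rho$ and with $\Delta=c\,\delta^{-1}\log n$.
\end{thm}

The state need not be computable, and the program in (iii) may depend on it. The term $4^{-k}$ is the fidelity of a maximally mixed guess. The proof rests on two theorems, which turn a semi-computable test into a decoder and a decoder into a test.

\begin{thm}\label{th:direct}
Let $W$ be a semi-computable operator on $AB$ with $0\le W\le1$ and $\Tr_AW\le2^{-r}$. Let $h\ge1$ be an integer, and put
\[
L=2n+h,\qquad\gamma=2(L+1)2^{(k-r)/2}.
\]
From $h$ and a program for $W$ one can compute a decoder $\mathcal D$ such that, for every state $\rho$,
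\[
F(\rho,\mathcal D)\ge\Tr\rho W-2^{-h}-2\gamma,\qquad\mathrm{err}(\rho,\mathcal D)\le\gamma^2 .
\]
\end{thm}

\begin{proof}
Sample $W$ with precision $2^{-h}$ and diagonalize each increment. This lists elementary vectors $w_1,\dots,w_m$, with $m<2^L$, such that the operators $W_t=\sum_{j\le t}\ket{w_j}\bra{w_j}$ satisfy $W-2^{-h}\le W_m\le W$. The list does not depend on $x$. Put $\tau_j=\Tr_A\ket{w_j}\bra{w_j}$, so that $\sum_j\tau_j\le2^{-r}$.

\medskip
\emph{Candidate corrections.} Identify a bipartite vector $v$ with its matrix of coefficients $[v]$. Then $[(X\otimes Y)v]=X[v]Y^T$ and $[\phi]=q^{-1/2}1$. Define $T_j:B\to A_1'$ as the entrywise complex conjugate of $\sqrt q\,H_x[w_j]$, so that
\begin{equation}\label{eq:T}
(1\otimes T_j^\dagger)\phi=(H_x\otimes1)w_j .
\end{equation}
For a vector $v$ of $AB$, put
\[
f_j(v)=(H_x\otimes T_j)v-\langle w_j|v\rangle\,\phi .
\]
This is linear in $v$, and $[f_j(v)]=\sqrt q\,\Theta_x([v][w_j]^\dagger)$. If $v$ does not depend on $x$, Lemma~\ref{lem:hash} gives
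\begin{equation}\label{eq:fluct}
\E\|f_j(v)\|^2\le q\,\|[v][w_j]^\dagger\|_2^2=q\,\bra v\tau_j\ket v .
\end{equation}

\medskip
\emph{Triangular normalization.} Let $T$ be the block column $(T_j)_{j\le m}$. The Gram matrix $\Gamma=(\langle w_j|w_i\rangle)_{j,i}$ has the same nonzero eigenvalues as $W_m$, so $\Gamma\le1$. Consider the Hermitian block matrix
\[
E=TT^\dagger-\Gamma\otimes1_{A_1'} .
\]
Let $E_{\rm low}$ consist of the blocks of $E$ strictly below the diagonal, together with one half of each diagonal block. Put $S=1+E_{\rm low}$. Since $E_{\rm low}+E_{\rm low}^\dagger=E$ and $1+E\ge TT^\dagger$, we have
\begin{equation}\label{eq:S}
S+S^\dagger=2+E\ge1,\qquad SS^\dagger=1+E+E_{\rm low}E_{\rm low}^\dagger\ge TT^\dagger .
\end{equation}
The first inequality shows that $S$ is invertible, with $\|S^{-1}\|\le2$. The second shows that
\[
V:=S^{-1}T
\]
is a contraction. Its blocks therefore satisfy $\sum_jV_j^\dagger V_j\le1$. Because $S$ is block lower triangular, forward substitution computes $V_j$ from $x$ and $w_1,\dots,w_j$ alone. Listing these blocks defines the decoder.

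\medskip
\emph{The error.} By linearity it suffices to treat a pure state $\psi$. Consider the block vectors
\[
y=\big((H_x\otimes V_j)\psi\big)_j,\qquad\xi=\big(\langle w_j|\psi\rangle\,\phi\big)_j .
\]
We have $S(y-\xi)=(H_x\otimes T)\psi-\xi-E_{\rm low}\xi$, and \eqref{eq:T} gives $(1\otimes E_{ji})\phi=f_j(w_i)$. Hence block $j$ of $S(y-\xi)$ is exactly
\[
f_j(\psi)-\sum_{i<j}\langle w_i|\psi\rangle f_j(w_i)-\tfrac12\langle w_j|\psi\rangle f_j(w_j)=f_j(\psi_j),
\]
where
\[
\psi_j=\tfrac12(1-W_{j-1})\psi+\tfrac12(1-W_j)\psi .
\]
These vectors do not depend on $x$. By \eqref{eq:fluct} and $\|S^{-1}\|\le2$,
\[
\E\|y-\xi\|^2\le4q\sum_j\bra{\psi_j}\tau_j\ket{\psi_j}.
\]

Let $W_I$ denote the dyadic increments of the chain $W_0,\dots,W_m$, and put
\[
\Omega=\ket\psi\bra\psi+\sum_IW_I\ket\psi\bra\psi W_I .
\]
Each $W_t$ is a sum of at most $L$ increments. By \eqref{eq:cs} and convexity, $\ket{\psi_j}\bra{\psi_j}\le(L+1)\Omega$ for every $j$. On each level $\sum W_I^2\le\sum W_I\le1$, so $\Tr\Omega\le L+1$. It follows that
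\begin{equation}\label{eq:key}
\E\|y-\xi\|^2\le4q(L+1)\Tr\Big(\Omega\sum_j\tau_j\Big)\le4q(L+1)^22^{-r}=\gamma^2 .
\end{equation}

Every block of $\xi$ is a multiple of $\phi$. Projecting the blocks onto the complement of $\phi$ gives $\mathrm{err}\le\gamma^2$. Projecting them onto $\phi$ gives $\sqrt F\ge\|\xi\|-\gamma$. Since $\|\xi\|^2=\bra\psi W_m\ket\psi\le1$, we conclude that $F\ge\bra\psi W_m\ket\psi-2\gamma$.
\end{proof}

The decoder tests candidates in turn, as in sequential decoding of classical messages \cite{GLM}. The algebra in \eqref{eq:S} is modeled on the triangular representations of Liv\v{s}ic and Brodski\u{\i} \cite{Brodskii}.

\begin{thm}\label{th:converse}
For every decoder $\mathcal D$ with an $\ell$-bit program there is a Hermitian operator $X\le1$ on $AB$ such that
\[
X^2\le Cn^42^{\ell-k}M,\qquad F(\rho,\mathcal D)\le\Tr\rho X+4^{-k}\quad\text{for all states }\rho .
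\]
\end{thm}

\begin{proof}
The operators $J_x=\sum_jV_{x,j}^\dagger\ket\phi\bra\phi V_{x,j}$ on $A_1B$ are semi-computable. They satisfy $0\le J_x\le1$ and $\Tr_{A_1}J_x\le1/q$, and
\[
F(\rho,\mathcal D)=\Tr\big(\rho\,\E H_x^\dagger J_xH_x\big).
\]
For any family $Y=(Y_x)$ of operators on $A_1B$, define
\[
\Lambda(Y)=\E(\Theta_x^*\otimes\mathrm{id})(Y_x)=\E H_x^\dagger Y_xH_x-q^{-1}1_A\otimes\E\Tr_{A_1}Y_x .
\]
Take $X=\Lambda(J)$. The subtracted term lies between $0$ and $q^{-2}$. This proves $X\le1$ and the bound on the fidelity.

Next we claim that
\begin{equation}\label{eq:dual}
\Tr_A\big(\Lambda(Y)^2\big)\le\E\Tr_{A_1}Y_x\qquad\text{if }0\le Y_x\le1\text{ for all }x .
\end{equation}
By Hilbert space duality, Lemma~\ref{lem:hash} says that $\|\E\Theta_x^*(Z_x)\|_2^2\le\E\|Z_x\|_2^2$ for all operators $Z_x$ on $A_1$. Apply this to $Z_x=\bra\beta Y_x\ket v$, where $v$ is a vector of $B$, and sum over an orthonormal basis of vectors $\beta$ of $B$. The result is
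\[
\bra v\Tr_A\big(\Lambda(Y)^2\big)\ket v\le\E\bra v\Tr_{A_1}(Y_x^2)\ket v ,
\]
and \eqref{eq:dual} follows from $Y_x^2\le Y_x$.

The square of $X$ need not be semi-computable, so we construct a majorant that is. Sample the direct sum of the $J_x$, divided by the number of values of $x$, with precision $2^{-2n}$. We may take $L=3n+1$. Let $J_I$ be the resulting families of dyadic increments, and let $J_*$ be the remainder after the last record. By \eqref{eq:dual}, $\Tr\Lambda(J_*)^2\le2^{-2n}$. The operator
\[
Z=2^{-2n}+\sum_I\Lambda(J_I)^2
\]
is semi-computable from $k$ and the program of $\mathcal D$. Linearity of $\Lambda$ and \eqref{eq:cs} give $X^2\le(L+1)Z$. Applying \eqref{eq:dual} and summing on each level gives
\[
\Tr_AZ\le2^{a-2n}+L/q\le(L+1)/q .
\]
By \eqref{eq:univ}, $qZ/(L+1)\le Cn^22^\ell M$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
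It suffices to prove the statements for $P_\rho$. Using them with $\delta/2$, together with \eqref{eq:tails}, then gives both versions for the same decoder.

Let $2^{-h}=\delta/4$. Let $r$ be the least integer for which $\gamma\le\delta/4$ in Theorem~\ref{th:direct}, so that $r+h\le k+c\log(n/\delta)$. Put
\[
W=M(M+2^r)^{-1}.
\]
The function $u\mapsto u/(u+2^r)$ is operator monotone, so $W$ is semi-computable. Moreover,
\[
0\le W\le1,\qquad W\le2^{-r}M,\qquad W\ge(1-\delta/4)\{\log M\ge r+h\}.
\]
In particular $\Tr_AW\le2^{-r}$. The decoder $\mathcal U$ given by Theorem~\ref{th:direct} satisfies (i) and (ii).

For (iii), suppose that $X\le1$ is Hermitian and $X^2\le2^{-u}M$. The projection $Q=\{M<2^u\delta^2/4\}$ satisfies $\|XQ\|\le\delta/2$. By \eqref{eq:proj},
\begin{equation}\label{eq:test}
\Tr\rho X\le P_\rho\big(u-2\log(2/\delta)\big)+\delta .
\end{equation}
Apply this to the operator of Theorem~\ref{th:converse}, with $u=k-\ell-\log(Cn^4)$.
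\end{proof}

As an example, let the channel apply one Pauli error $e$ to $a$ qubits. Let $\phi_e$ be its Choi vector, and let $K(e)$ be the prefix complexity of $e$ given $a$. Universality and Levin's coding theorem \cite{LV} give
\[
2^{a-K(e)}\ket{\phi_e}\bra{\phi_e}\le CM,\qquad\bra{\phi_e}M\ket{\phi_e}\le C2^{a-K(e)} .
\]
By Markov's inequality for $M$ and $M^{-1}$, the observable $\log M$ is concentrated at $a-K(e)$. Theorem~\ref{th:main} then becomes the hashing bound with the complexity of the error in place of its entropy. The ordinary coherent information of this channel is $a$, whatever the error.

The construction also performs state merging, provided Bob is told a time by which the list $w_1,\dots,w_m$ is complete. This time does not depend on the state. He can then apply the single contraction $\sum_j\ket{w_j}\otimes V_j$. Estimate \eqref{eq:key} remains valid with a purifying reference, by summing over a basis of the reference. The output is therefore within root-mean-square distance $\gamma$ of $W_m\psi\otimes\phi$, with both $A$ and $B$ now held by Bob.

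\section{Algorithmic Capacity of Individual Channels}\label{sec:cap}

Random stabilizer codes are not optimal for every channel. To treat an arbitrary code, we regard its encoder as part of the channel.

\begin{thm}\label{th:codes}
Let $\Phi$ be any channel with output $B$, and let $\mathcal E$ be any encoding of $a$ qubits into its input. Neither has to be computable. Suppose that an $\ell$-bit program lists the elementary Kraus operators of a decoding operation with entanglement fidelity $F$. Let $\rho$ be the Choi state of $\Phi\circ\mathcal E$, and let $\delta$ be as in Theorem~\ref{th:main}. Then, with $\Delta=c\log(n/\delta)$,
\[
F\le P_\rho(a-\ell-\Delta)+\delta .
\]
If $1\le k\le a-\ell-2\Delta$, the random stabilizer encoding of $k$ qubits, followed by $\mathcal E$, $\Phi$ and $\mathcal U$, has entanglement fidelity at least $F-2\delta$.
\end{thm}

\begin{proof}
Let $V_j$ be the Kraus operators, and let $\phi$ now consist of $a$ maximally entangled pairs. The operator $J=\sum_jV_j^\dagger\ket\phi\bra\phi V_j$ is semi-computable, with $0\le J\le1$, $\Tr_AJ\le2^{-a}$ and $F=\Tr\rho J$. By \eqref{eq:univ}, $J^2\le J\le C2^{\ell-a}M$. The first claim follows from \eqref{eq:test}, and the second from Theorem~\ref{th:main}(i).
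\end{proof}

Here $\mathcal U$ is told neither the channel, nor the encoding $\mathcal E$, nor the program that it replaces.

Now let $\mathbf\Phi=(\Phi_m)$ be any sequence of channels whose numbers of input and output qubits are computable and polynomially bounded in $m$.

\begin{defn}
A \emph{computable encoding} is an algorithm that, given $m$, outputs an integer $a_m\ge1$, a nonempty finite set of strings $z$, and for each $z$ an elementary channel $\mathcal E_{m,z}$ from $a_m$ qubits to the input of $\Phi_m$. Both $a_m$ and the length of $z$ must be polynomially bounded. The string $z$ is chosen uniformly and is shared by the two parties. The associated states are
\[
\rho_m=\E_z\,(\mathrm{id}\otimes\Phi_m\circ\mathcal E_{m,z})(\ket\phi\bra\phi)\otimes\ket z\bra z,
\]
where $A$ is the reference and $B$ consists of the output and $z$.

The \emph{algorithmic capacity} $Q_{\rm alg}(\mathbf\Phi)$ is the supremum of $\liminf_m a_m/m$ over the computable encodings for which one algorithm, given $m$ and $z$, lists decoding operations whose average entanglement fidelity tends to $1$. An empty supremum is $0$.
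\end{defn}

\begin{thm}\label{th:cap}
For every such sequence of channels,
\[
Q_{\rm alg}(\mathbf\Phi)=\sup\Big\{R\ge0:\ \lim_{m\to\infty}P^G_{\rho_m}(mR)=1\text{ for some computable encoding}\Big\}.
\]
\end{thm}

\begin{proof}
Take $\delta_m$ to be a power of two of order $m^{-1/2}$. Since $n$ is polynomially bounded in $m$, the shifts in Theorems~\ref{th:chain}, \ref{th:main} and \ref{th:codes} are $o(m)$.

Suppose an encoding can be decoded with fidelity tending to $1$. Reading $z$ and applying the corresponding decoder is an operation on $B$ with a program of length $O(\log m)$. Theorem~\ref{th:codes} and \eqref{eq:tails} give $P^G_{\rho_m}(a_m-o(m))\to1$. This proves that $Q_{\rm alg}$ is at most the right-hand side.

Conversely, suppose $P^G_{\rho_m}(mR)\to1$ with $R>0$. Choose a rational $0<R'<R$ and put $k_m=\lfloor mR'\rfloor$. Since $\hat I\le a_m+O(\log m)$, we have $1\le k_m\le a_m$ for large $m$. Precede $\mathcal E_{m,z}$ with the random stabilizer encoding of $k_m$ qubits. This is again a computable encoding, because $x$ has $O(a_m^2)$ bits. By Theorem~\ref{th:main}(i), $\mathcal U$ decodes it with fidelity tending to $1$.
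\end{proof}

This formula has the shape of the general capacity formula of Verd\'u and Han \cite{VH}. Its information density, however, is one fixed observable for all channels of a given size.

For a memoryless channel $\Phi$, computable or not, $Q_{\rm alg}$ is the usual quantum capacity. It cannot be larger, since one may fix the best value of $z$. In the other direction, a set $\mathfrak I$ of memoryless channels has common codes at every rate below $\sup_l l^{-1}\max_\rho\inf_{\Psi\in\mathfrak I}I_c(\rho,\Psi^{\otimes l})$, where $I_c$ is the ordinary coherent information \cite{BBN}. By continuity, each rate below the capacity of $\Phi$ is thus achievable on a closed rational ball of channels containing $\Phi$. The best worst-case codes for that ball can be computed by quantifier elimination.

For individual sequences the two capacities can differ completely. Let $\Phi_m$ apply a Pauli error $e_m$ to $m$ qubits, with $K(e_m)\ge2m-O(1)$. The usual capacity is $1$. For a fixed code, the fidelity averaged over all Pauli errors is at most $4^{-a_m}$. For a computable code, the errors giving fidelity above $1/2$ therefore form an enumerable set of size at most $2\cdot4^{m-a_m}$. This set contains $e_m$ only if $a_m=O(\log m)$, so $Q_{\rm alg}=0$.

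\section{Conclusion}\label{sec:con}

We have shown that algorithmic coherent information has an operational meaning for every finite channel and every bipartite state of qubits. At any fixed accuracy, and up to a logarithmic number of qubits, its distribution determines what random stabilizer codes and hashing can achieve when the receiver runs a short program. One decoder attains this performance on all inputs and rarely halts with a wrong answer (Theorem~\ref{th:main}). Optimizing over encodings gives the capacity under computable codes with shared randomness (Theorem~\ref{th:cap}).

These results give no bound on running time, and no procedure for computing the capacity or finding the best encoder. Since Theorem~\ref{th:direct} accepts any semi-computable test, it is natural to ask for a version with bounded time or space together with a matching converse. Another open question is whether the quantum multiple access channel has a universal decoder of the same kind.

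\end{document}
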